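\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Non asymptotic efficiency of affine invariant adaptive stochastic gradient algorithms for general convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

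\begin{abstract}
Adaptive stochastic gradient algorithms are designed for ill-conditioned problems, yet their general non asymptotic guarantees deteriorate polynomially, or even exponentially, with the condition number. We show that this can be avoided. For an arbitrary convex loss on $\R^d$, we construct an affine invariant one-pass algorithm that reaches excess risk $\Delta$ from $\widetilde O(md)$ observations, where $m$ is the number of observations needed to estimate the excess risk of one fixed $\Delta$-optimal point up to a small fraction of $\Delta$. We assume no smoothness, no strong convexity and no bound on the gradients. The state has size $\widetilde O(d^2)$, and the conditioning and the initialization only enter through logarithms. A lower bound shows that this sample size is nearly optimal. Under purely local second moment and regularity assumptions, a final Newton step attains the Cram\'er--Rao bound in quadratic mean after a number of observations that is nearly linear in $d$. The results are applied to linear and generalized linear models. In particular, every model with a concave log-likelihood can be estimated in one pass with squared Hellinger error $\widetilde O(d/n)$.
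\end{abstract}

\section{Introduction}

Many estimation problems amount to finding the minimizer $\theta$ of a function
\[
G(h)=\E\left[g(X,h)\right],\qquad h\in\R^d,
\]
from $n$ independent copies of $X$, where the loss $g$ is convex in $h$. Linear, logistic, Poisson and quantile regressions are examples. One can minimize the empirical risk, which requires keeping the sample, or update an estimate recursively and read each observation once. The empirical minimizer is the statistical benchmark. Its asymptotic covariance is $H^{-1}\Sigma H^{-1}/n$, where $H$ is the Hessian of $G$ and $\Sigma$ the covariance of the gradient at $\theta$, and this is the Cram\'er--Rao bound for a well-specified likelihood. It is also affine invariant, and by convexity its behavior is decided in a neighborhood of $\theta$. For self-concordant losses with light tails, it reaches the order of its asymptotic risk after a number of observations that is nearly linear in $d$ \citep{OB21}.

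Among recursive methods, the stochastic gradient algorithm \citep{RM51} has the same asymptotic covariance once it is averaged \citep{PJ92}. However, the known bounds reach this regime only after a number of observations that is polynomial in the condition number \citep{GP23}. A polynomial dependence remains for variance-reduced and accelerated one-pass methods \citep{FGKS15,LMWJ22,CDF26}. The bounds of \citet{BM13} for linear and logistic regression avoid the smallest eigenvalue of $H$, but they are polynomial in the initial distance to $\theta$.

Adaptive algorithms try to remove this dependence by using updates
\[
\theta_{n+1}=\theta_n-\gamma_{n+1}A_n\nabla g(X_{n+1},\theta_n),
\]
in which the matrices $A_n$ are learned from the data. Adagrad \citep{DHS11} and the stochastic Newton algorithms \citep{BGP20,BGB23} are of this form, and the latter are asymptotically efficient. The non asymptotic theory has not confirmed the expected gain. \citet{GBT23} obtain the rate $n^{-\gamma}$, $\gamma<1$, in quadratic mean for smooth and strongly convex objectives. They truncate the norm of $A_n$, show by counter-examples that the truncation cannot simply be dropped, and have remainder terms that are exponential in the conditioning. For logistic regression, the bound of \citet{dVW21} on the time needed to approach $\theta$ is exponential as well. \citet{LCKC26} avoid this first phase by starting from a batch estimator. The online Newton step \citep{HAK07} and MetaGrad \citep{vEK16} pay a factor proportional to the diameter of the domain times the largest gradient. Cutting plane methods have a logarithmic dependence on the scale of a deterministic problem, but their stochastic versions \citep{FGV17,GZ21} estimate each gradient accurately in all directions and rely on global bounds on the noise.

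We ask whether a one-pass algorithm can have the qualities of the empirical minimizer: the efficient variance, local assumptions only, and a burn-in that is nearly linear in $d$ whatever the conditioning. The answer is positive up to logarithms. Below, $\ell$ is the logarithm of the ratio between the initial uncertainty on $\theta$ and the required accuracy.
\begin{itemize}
\item \emph{Minimizing costs about $d\ell$ times as much as comparing two points.} Suppose that $m$ observations suffice to estimate $G(h)-G(\theta)$ with mean error $\Delta/64$, for each fixed $h$ with $G(h)-G(\theta)\le\Delta$. Then a one-pass algorithm finds such a point with probability $1-\delta$ from $O(md\ell\log^3(2d\ell/\delta))$ observations (Theorem \ref{theo:risk}). Apart from integrability, convexity is the only assumption.
\item \emph{The factor $d\ell$ is necessary}, up to powers of $\log(d\ell)$, for algorithms that evaluate each loss and its gradient at no more than two points (Theorem \ref{theo:lower}).
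\item \emph{The efficient variance is attained in quadratic mean}, with leading constant $1+\varepsilon$, once $n$ exceeds $d$ times logarithmic factors and a local, affine invariant constant (Theorem \ref{theo:eff}).
\end{itemize}

The algorithm is a soft version of the center of gravity method \citep{Lev65,New65,BV04}. A mini-batch gradient defines a half-space that misses $\theta$ with constant probability, so the other half-space cannot be discarded. We reweight the two sides with an exponent that is \emph{concave and positively homogeneous}. By homogeneity, the good points gain weight on average at every step size. The step can therefore be set by the current geometry, with no reference to the scale of the loss. By concavity, the total weight then decreases geometrically. The same observation applies to an explicit Gauss--Newton recursion, at the cost of replacing $d\ell$ by $(d\ell)^2$.

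Several ingredients come from earlier work. Reweighting in place of cutting goes back to \citet{Hor63}, and log-concave reweighting around the centroid is used for contextual search by \citet{PLPS22}. The link between exponential weights and the online Newton step is described by \citet{HEK18}. Our exponent is, up to its sign, the leaky ReLU loss used to learn half-spaces with noisy labels \citep{DGT19,CKMY20}. Estimation by pairwise tests is developed in \citet{Bir06} and \citet{LM20}, our selection rule is the one of \citet{AFJOS18}, and the final Newton step is the one-step estimator of \citet{LC56}.

Section \ref{sec:framework} states the assumptions, and Section \ref{sec:algo} contains the algorithms and the main results. Sections \ref{sec:lm} and \ref{sec:glm} treat linear and generalized linear models. The proofs are in Section \ref{sec:proofs} and Appendix \ref{app:lemmas}. Appendix \ref{app:counter} shows that some prior scale is needed for the quadratic risk to be finite.

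\section{Framework}\label{sec:framework}

Let $X$ be a random variable with values in a measurable space $\mathcal X$, and let $g:\mathcal X\times\R^d\to\R$ be measurable. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^TAv$, and $\preceq$ for the order on symmetric matrices. The letters $c$ and $C$ denote positive absolute constants. The following assumption is in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] For every $x$, the function $g(x,\cdot)$ is convex, and $\nabla g(x,h)$ is a measurable choice of subgradient. For every $h$, the variable $g(X,h)$ is integrable, and $G$ has a minimizer $\theta$.
\end{itemize}
The excess risk is $V(h)=G(h)-G(\theta)$. Its empirical counterpart, for two points and $m$ independent observations, is
\[
Z_m(h,u)=\frac1m\sum_{i=1}^m\big(g(X_i,h)-g(X_i,u)\big).
\]

The next assumptions are only used to obtain the efficient constant. They involve a positive definite matrix $H$, constants $L\ge0$, $K\ge1$ and $\sigma>0$, and the neighborhood $\mathcal U=\{h: L\|h-\theta\|_H\le1/2\}$.
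\begin{itemize}
\item[\textbf{(A2)}] Almost surely, $g(X,\cdot)$ is twice continuously differentiable on $\mathcal U$. For all $h\in\mathcal U$ and $v\in\R^d$,
\[
\E\left[\big(v^T\nabla^2g(X,h)v\big)^2\right]\le K^2\|v\|_H^4 .
\]
\item[\textbf{(A3)}] For all $h\in\mathcal U$ and $v\in\R^d$,
\[
\left|v^T\big(\E[\nabla^2g(X,h)]-H\big)v\right|\le L\|h-\theta\|_H\|v\|_H^2 .
\]
\item[\textbf{(A4)}] The matrix $\Sigma=\E[\nabla g(X,\theta)\nabla g(X,\theta)^T]$ exists and $\Sigma\preceq\sigma^2H$.
\end{itemize}
They imply that $H=\E[\nabla^2g(X,\theta)]$ and $\E[\nabla g(X,\theta)]=0$. The constants $K$, $L$ and $\sigma$ do not change under an affine change of parameter, so they do not involve the eigenvalues of $H$. Nothing is assumed outside $\mathcal U$, where $G$ may grow linearly or exponentially and the gradients may have infinite variance.

\section{Adaptive stochastic gradient algorithms}\label{sec:algo}

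\subsection{The algorithms}

The input is an ellipsoid $\K=\{u:\|u-\theta_0\|_{W^{-1}}\le1\}$, typically a very large ball, and three positive integers $m$, $k$ and $T$, with $k$ odd. A \emph{batch} is a block of $m$ new observations. Every batch is used once and then discarded.

\paragraph{The runs.} A run computes points $h_t$ and positive definite matrices $A_t$ for $0\le t<T$. At step $t$, it reads $k+1$ batches and averages $\nabla g(\cdot,h_t)$ over each of them. Let $s_t$ be the median of the $\|\cdot\|_{A_t}$-norms of the first $k$ averages, and let $\widehat g_t$ be the last average. Set
\begin{equation}\label{eq:clip}
x_t=\frac{\widehat g_t}{\max\{s_t,\|\widehat g_t\|_{A_t}\}},
\end{equation}
with $0/0=0$. Thus $\|x_t\|_{A_t}\le1$: the gradient is truncated in the metric learned so far, and $A_t$ itself is not truncated. We consider two updates.

\begin{itemize}
\item[\textbf{(GN)}] \emph{Gauss--Newton update.} Start from $h_0=\theta_0$ and $A_0=W$. With $\eta=T^{-1/2}$, set
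\[
h_{t+1}=h_t-\eta A_tx_t,\qquad A_{t+1}^{-1}=A_t^{-1}+\frac{\eta}{32}x_tx_t^T .
\]
\item[\textbf{(LC)}] \emph{Log-concave update.} Let $\pi_0$ be the uniform distribution on $\K$. With $\gamma=1/300$, set
\[
\pi_{t+1}(du)\ \propto\ \exp\big(\gamma\,\psi(\langle x_t,h_t-u\rangle)\big)\,\pi_t(du),
\qquad \psi(z)=z-\frac{|z|}{4}.
\]
Here $h_t$ and $A_t$ are the mean $\mu_t$ and the covariance $\Gamma_t$ of $\pi_t$. More generally, they may be approximations such that
\begin{equation}\label{eq:tol}
\|h_t-\mu_t\|_{\Gamma_t^{-1}}\le\frac1{32},\qquad \Gamma_t\preceq A_t\preceq4\Gamma_t .
\end{equation}
The approximations may be randomized, provided that \eqref{eq:tol} holds at all steps of the run with probability at least $9/10$.
\end{itemize}

\paragraph{The selection.} We perform $k$ independent runs and list the $kT$ points $h_t$ that they produce. Let $\varphi$ be an odd measurable function, equal to the identity except in Section \ref{sec:hell}, and set
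\[
Z_m^\varphi(h,u)=\frac1m\sum_{i=1}^m\varphi\big(g(X_i,h)-g(X_i,u)\big).
\]
A \emph{duel} between two entries $u$ and $h$, where $u$ comes first in the list, reads $k$ batches. The winner is $u$ if $Z_m^\varphi(h,u)>0$ on more than half of them, and $h$ otherwise. In one \emph{round}, a pivot is drawn uniformly from the list and duels with every other entry, and only the entries that beat it are kept. The procedure stops when the list is empty or after $k$ rounds. Its output $\widetilde\theta$ is the last pivot.

The runs use $k(k+1)T$ batches and the selection uses at most $k^3T$. Hence $\widetilde\theta$ is computed from at most $3mk^3T$ observations, and each loss is evaluated at no more than two points. The procedure is equivariant under affine changes of the parameter, applied also to $\K$. When $\varphi$ is the identity, it is moreover unchanged if the loss is multiplied by a positive constant.

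\begin{rmq}
The state consists of $O(kTd+d^2)$ real numbers, whatever $m$. Each observation costs $O(d)$ operations besides the evaluation of the loss or its gradient. An update \textbf{(GN)} costs $O(d^2)$ operations by the Sherman--Morrison formula. For \textbf{(LC)}, the density of $\pi_t$ is log-concave, since $\psi$ is concave, and it is evaluated up to normalization in $O(Td)$ operations. Approximations satisfying \eqref{eq:tol} are therefore provided by the polynomial time samplers of \citet{LV07}, at a cost that does not depend on $m$.
\end{rmq}

\subsection{Convergence results}

\subsubsection{A first convergence result}

Let $\Lambda_0\subset\Lambda_1\subset\Lambda_2\subset\Lambda_3$ be Borel subsets of $\R^d$, unknown to the algorithm, and let $\ell\ge1$. We assume that the first set is not too small, and that each set compares favorably with the complement of the next one.
\begin{itemize}
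\item[\textbf{(H1)}] $\Lambda_0\subset\K$ and $\vol(\Lambda_0)\ge e^{-d\ell}\vol(\K)$.
\item[\textbf{(H2)}] For all $u\in\Lambda_0$ and $h\notin\Lambda_1$, there is $a=a(h,u)>0$ such that
\[
\E\left[\big(1-Z_m(h,u)/a\big)_+\right]\le1/8 .
\]
\item[\textbf{(H3)}] For $i\in\{1,2\}$, all $u\in\Lambda_i$ and all $h\notin\Lambda_{i+1}$, one has $\P[Z_m^\varphi(h,u)\le0]\le1/4$.
\end{itemize}
The last two conditions concern one fixed pair of points at a time, and they allow a constant probability of error.

\begin{theo}\label{theo:main}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that \textbf{(A1)} and \textbf{(H1)} to \textbf{(H3)} hold. Take $T\ge C_0d\ell$ with the update \textbf{(LC)}, or $T\ge C_0(d\ell)^2$ with the update \textbf{(GN)}. Then
\[
\P\big[\widetilde\theta\notin\Lambda_3\big]\le3k^2Te^{-k/8}.
\]
\end{theo}

For a sample size $n$, a precision $\ell\ge1$ and $\delta\in(0,1/2)$, the \emph{tuning $(n,\ell,\delta)$} is the following choice: $T$ is the smallest integer allowed by Theorem \ref{theo:main}, $k$ is the smallest odd integer with $3k^2Te^{-k/8}\le\delta$, and $m=\lfloor n/(3k^3T)\rfloor$. We always assume that $m\ge1$. Then
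\begin{equation}\label{eq:m}
m\ge\frac{c\,n}{d\ell\log^3(2d\ell/\delta)}\ \text{ for \textbf{(LC)}},\qquad
m\ge\frac{c\,n}{(d\ell)^2\log^3(2d\ell/\delta)}\ \text{ for \textbf{(GN)}}.
\end{equation}
When $\theta\in\K$, we write $\K_\ell=\theta+e^{-\ell}(\K-\theta)$. This set satisfies \textbf{(H1)}.

\subsubsection{Convergence of the excess risk for an arbitrary convex loss}

\begin{theo}\label{theo:risk}
Suppose that \textbf{(A1)} holds and that $\theta\in\K$, and use the tuning $(n,\ell,\delta)$. Let $\Delta>0$ be such that $V\le\Delta/4$ on $\K_\ell$ and
\begin{equation}\label{eq:fixed}
\E\big|Z_m(h,\theta)-V(h)\big|\le\frac{\Delta}{64}\qquad\text{for every $h$ with }V(h)\le\Delta .
\end{equation}
Then $\P[V(\widetilde\theta)>\Delta]\le\delta$.
\end{theo}

The algorithm does not know $\Delta$, so the conclusion holds for every admissible value. By convexity, the first condition is satisfied when $\Delta\ge4e^{-\ell}\max_\K V$. This is the only place where the scale of the problem appears.

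To illustrate \eqref{eq:fixed}, suppose that $\Var(g(X,h)-g(X,\theta))\le bV(h)^\alpha$ on $\{V\le\Delta\}$, with $0\le\alpha<2$. Then \eqref{eq:fixed} holds for $\Delta=(4096\,b/m)^{1/(2-\alpha)}$. The update \textbf{(LC)} thus achieves, up to logarithms, the rate $(bd/n)^{1/(2-\alpha)}$ that is familiar for empirical risk minimization with bounded losses. Here the loss may be unbounded and nonsmooth, and it only needs a local second moment.

The factor $d$ between $m$ and $n$ cannot be avoided by any estimator, as the estimation of a Gaussian mean shows. The next result shows that recursive algorithms must also pay the factor $\ell$.

\begin{theo}\label{theo:lower}
Let $d,q\ge2$ and $m\ge4096$ be integers, let $\K$ be the centered ball of radius $\sqrt d$, and let $\ell=3q+\log(32\sqrt d)$. There are $\Delta>0$ and a finite family of problems satisfying \textbf{(A1)}, $\theta\in\K$, $V\le\Delta/4$ on $\K_\ell$, and \eqref{eq:fixed}, for which the following holds. Consider a randomized algorithm, with unlimited memory and time, that has access to each loss $g(X_i,\cdot)$ only through its value and subgradient at two points of its choice. If, for each problem of the family, it returns from $n$ observations a point with $V\le\Delta$ with probability at least $1/2$, then
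\[
n\ge c\,\frac{m\,d\,q}{\log(dq)} .
\]
\end{theo}

\subsubsection{Efficiency in quadratic mean}

Fix $\varepsilon\in(0,1/2]$ and $\lambda\ge\max\{1,\log n\}$. We split the stream into three disjoint blocks.
\begin{enumerate}
\item Compute $\widetilde\theta$ with the tuning $(\varepsilon n/2,\,2\lambda,\,e^{-5\lambda})$. If $\widetilde\theta\notin\K$, replace it by $\theta_0$.
\item Let $\widehat H$ be the average of $\nabla^2g(\cdot,\widetilde\theta)$ over the next $dm$ observations.
\item Let $\bar g$ be the average of $\nabla g(\cdot,\widetilde\theta)$ over the last $\lceil(1-\varepsilon)n\rceil$ observations.
\end{enumerate}
The estimate $\theta_n$ is the Newton point $\widetilde\theta-\widehat H^{-1}\bar g$ if this point is defined and belongs to $\K$. Otherwise, $\theta_n=\widetilde\theta$.

\begin{theo}\label{theo:eff}
There is an absolute constant $C_1$ with the following property. Suppose that \textbf{(A1)} to \textbf{(A4)} hold and that
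\begin{equation}\label{eq:K}
\{h:\|h-\theta\|_H\le\sigma\}\subset\K\subset\{h:\|h-\theta\|_H\le\sigma e^{\lambda}\}.
\end{equation}
Use the update \textbf{(LC)} and suppose that
\begin{equation}\label{eq:burn}
n\ge C_1(K+\sigma L)^2\,d\,\lambda^8\,\varepsilon^{-4}.
\end{equation}
Then, for every matrix $M$ with $d$ columns,
\[
\Big(\E\|M(\theta_n-\theta)\|^2\Big)^{1/2}\le
\sqrt{\frac{\Tr\left(MH^{-1}\Sigma H^{-1}M^T\right)}{(1-\varepsilon)n}}
+\varepsilon\,\sigma\,\|MH^{-1/2}\|\sqrt{\frac dn}.
\]
The same holds with the update \textbf{(GN)} if $d\lambda^8$ is replaced by $d^3\lambda^{10}$ in \eqref{eq:burn}.
\end{theo}

When $\Sigma=H$, as for a well-specified likelihood, the choices $\sigma=1$ and $M=H^{1/2}$ give
\[
\E\|\theta_n-\theta\|_H^2\le(1+2\varepsilon)^2\,\frac dn .
\]
If $\K$ is the centered ball of radius $R$, condition \eqref{eq:K} is satisfied when
\begin{equation}\label{eq:ball}
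R\ge\|\theta\|+\frac{\sigma}{\sqrt{\lambda_{\min}(H)}}\qquad\text{and}\qquad
\lambda\ge\log\frac{2R\sqrt{\lambda_{\max}(H)}}{\sigma}.
\end{equation}
The condition number and the initial error therefore enter \eqref{eq:burn} only through their logarithms. Since $R$ may be grossly overestimated, no constant of the problem needs to be known in the limit.

\begin{cor}\label{cor:asymp}
Suppose that \textbf{(A1)} to \textbf{(A4)} hold. Take $R=\exp(\log^2n)$, $\lambda=2\log^2n$ and $\varepsilon=n^{-1/5}$. Then, with either update,
\[
\limsup_{n\to\infty}\ n\,\E\|\theta_n-\theta\|^2\le\Tr\left(H^{-1}\Sigma H^{-1}\right).
\]
\end{cor}

\begin{rmq}
We have not optimized the absolute constants, which are large, or the logarithmic exponents. The sample size is assumed to be known in advance. We also use the convexity of each loss, whereas the general theorems of \citet{GBT23} only need assumptions on $G$ and on moments of the gradient. The losses in their applications are convex.
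\end{rmq}

\section{Application to linear model}\label{sec:lm}

Let $Y=X^T\theta+\epsilon$, with $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le\sigma^2$, and take the loss $\frac12(Y-X^Th)^2$. Then $H=\E[XX^T]$ and \textbf{(A4)} holds. The Hessian of the loss does not depend on $h$, so \textbf{(A3)} holds with $L=0$, and \textbf{(A2)} is a bound on the kurtosis of the design. Theorem \ref{theo:eff} reads as follows.

\begin{theo}\label{theo:lm}
Suppose that $H$ is positive definite and that $\E[(v^TX)^4]\le K^2(\E[(v^TX)^2])^2$ for all $v$. Let $R$ and $\lambda$ satisfy \eqref{eq:ball}, and use the update \textbf{(LC)}. If $n\ge C_1K^2d\lambda^8\varepsilon^{-4}$, then
\[
\E\|\theta_n-\theta\|_H^2\le(1+2\varepsilon)^2\,\frac{\sigma^2d}{n}.
\]
\end{theo}

The design needs four moments and the noise two. The design may be discrete or very concentrated near a hyperplane, in which case the least squares estimator can have an infinite quadratic risk (see Appendix \ref{app:counter}).

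\section{Application to generalized linear models}\label{sec:glm}

\subsection{Efficiency without regularization}

Take $g((x,y),h)=l(y,x^Th)$, where the derivatives of $l$ in its second variable satisfy $0\le l''\le M_2$ and $|l'''|\le M_3$. Let $S=\E[XX^T]$ be positive definite, and suppose that
\[
\E[(v^TX)^4]\le K_X^2\|v\|_S^4\ \text{ for all }v,\qquad H=\E[l''(Y,X^T\theta)XX^T]\succeq\alpha S
\]
for some $\alpha>0$. Then $\E[(v^T\nabla^2g\,v)^2]\le M_2^2K_X^2\|v\|_S^4$. By the Cauchy--Schwarz inequality, the left-hand side of \textbf{(A3)} is at most
\[
M_3\,\E\big[|X^T(h-\theta)|(v^TX)^2\big]\le M_3K_X\|h-\theta\|_S\|v\|_S^2 .
\]
Under \textbf{(A1)} and \textbf{(A4)}, Theorem \ref{theo:eff} therefore applies with
\[
K=M_2K_X\alpha^{-1},\qquad L=M_3K_X\alpha^{-3/2}.
\]
No ridge penalty is needed, and the constant $\alpha$ only measures the curvature at $\theta$. This covers logistic regression, with $\sigma=1$ when the model is well specified.

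\subsection{Estimation without any curvature assumption}\label{sec:hell}

Let $(p_h)_{h\in\R^d}$ be positive probability densities with respect to a measure $\nu$. Suppose that $g(\cdot,h)=-\log p_h$ satisfies \textbf{(A1)} and that the observations have density $p_\theta$. Then $V(h)$ is the Kullback--Leibler divergence from $p_\theta$ to $p_h$. In a regression model, $\nu$ includes the law of the design, which the algorithm does not need to know. Denote the Hellinger distance by
\[
\mathsf d(h,u)=\big\|\sqrt{p_h}-\sqrt{p_u}\big\|_{L^2(\nu)} .
\]

\begin{theo}\label{theo:hell}
Suppose that $\theta\in\K$. Use the tuning $(n,\ell,\delta)$ with $\varphi(z)=\tanh(z/2)$, and suppose that $V\le1/(50m)$ on $\K_\ell$. Then $\mathsf d(\widetilde\theta,\theta)^2\le10^5/m$ with probability at least $1-\delta$. With the update \textbf{(LC)}, this gives
\begin{equation}\label{eq:hell}
\mathsf d(\widetilde\theta,\theta)^2\le C\,\frac{d\,\ell\,\log^3(2d\ell/\delta)}{n}.
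\end{equation}
\end{theo}

The theorem applies to logistic, multinomial, probit and Poisson regressions. For the logistic model, $V(h)\le\E|X^T(h-\theta)|$. Hence, if $\|\theta\|\le R$, one can take the ball of radius $R$ and
\[
\ell=\max\big\{1,\ \log(100\,nR\,\E\|X\|)\big\}.
\]
Then \eqref{eq:hell} bounds the mean squared error of the predicted probabilities, for every design with a first moment and even for nearly separable classes. For comparison, \citet{FKLMS18} obtain a logarithmic dependence on $R$ with a mixture that stores all the observations, and \citet{JGR20} obtain a linear dependence on $R$ with memory $O(d^2)$. Both control the stronger logarithmic loss and allow misspecification, but their predictors lie outside the model.

\section{Proofs}\label{sec:proofs}

The function $\psi$ is increasing, positively homogeneous and $5/4$-Lipschitz, and $\psi(1)=3/4$. We say that a number $s$ is \emph{balanced} for a random variable $N$ if $\P[N\le s]\ge1/4$ and $\P[N\ge s]\ge1/4$. The next two lemmas are proved in Appendix \ref{app:lemmas}.

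\begin{lem}\label{lem:median}
The median of $k$ independent copies of $N$ is balanced for $N$ with probability at least $1-2e^{-k/8}$.
\end{lem}

\begin{lem}\label{lem:mass}
If \eqref{eq:tol} holds and $\|x\|_{A_t}\le1$, then
\[
\log\int\exp\big(\gamma\psi(\langle x,h_t-u\rangle)\big)\,\pi_t(du)\le-\frac{\gamma}{128}\|x\|_{A_t}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{theo:main}}

The truncation \eqref{eq:clip} biases the gradient. The following lemma shows that the bias is harmless, and it requires no control of the norm of the gradient.

\begin{lem}\label{lem:drift}
Let $u\in\Lambda_0$, $h\notin\Lambda_1$, and let $A$ be positive definite. Let $\widehat g$ be the average of $\nabla g(\cdot,h)$ over a batch, let $s$ be balanced for $\|\widehat g\|_A$, and let $x=\widehat g/\max\{s,\|\widehat g\|_A\}$. Under \textbf{(H2)},
\[
\E\big[\psi(\langle x,h-u\rangle)\big]\ge0 .
\]
\end{lem}

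\begin{proof}
Let $Z=Z_m(h,u)$ be computed on the same batch, and let $Y=(1-Z/a)_+$, with $a$ given by \textbf{(H2)}. By convexity,
\[
\langle\widehat g,h-u\rangle\ge Z\ge a(1-Y).
\]
In particular $\P[\widehat g=0]\le\P[Y\ge1]\le1/8$, so that $s>0$. Write $x=w\widehat g/s$, where $w=s/\max\{s,\|\widehat g\|_A\}\in(0,1]$. Since $s$ is balanced, $\E[w]\ge1/4$. The properties of $\psi$ give
\[
\psi(\langle x,h-u\rangle)\ge\frac as\,w\,\psi(1-Y)\ge\frac as\left(\frac34w-\frac54Y\right).
\]
The expectation of the last bracket is at least $\frac3{16}-\frac5{32}>0$.
\end{proof}

We may assume that $3k^2Te^{-k/8}<1$. Then $k\ge3$ and $2Te^{-k/8}\le1/10$.

Consider one run. Let $\mathcal G_t$ be the $\sigma$-algebra generated by all that is computed before the last batch of step $t$ is read. It makes $h_t$, $A_t$ and $s_t$ measurable. Let $\tau$ be the first $t<T$ at which one of the following events occurs, with $\tau=T$ if there is none:
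\begin{itemize}
\item[(a)] $h_t\in\Lambda_1$;
\item[(b)] $s_t$ is not balanced for the conditional law of $\|\widehat g_t\|_{A_t}$ given $\mathcal G_t$;
\item[(c)] the update is \textbf{(LC)} and \eqref{eq:tol} fails.
\end{itemize}
This is a stopping time. On $\{t<\tau\}$, Lemma \ref{lem:drift} and the definition of a balanced threshold give
\begin{equation}\label{eq:two}
\E\big[\psi(\langle x_t,h_t-u\rangle)\mid\mathcal G_t\big]\ge0\ \text{ for all }u\in\Lambda_0,
\qquad \P\big[\|x_t\|_{A_t}=1\mid\mathcal G_t\big]\ge\frac14 .
\end{equation}
We show that $\P[\tau=T]\le1/4$ for both updates. Let $\rho$ be the uniform distribution on $\Lambda_0$.

\paragraph{The update (LC).} Let $\Phi_t=\int\log(d\rho/d\pi_t)\,d\rho$. It is nonnegative, and $\Phi_0\le d\ell$ by \textbf{(H1)}. Moreover,
\[
\Phi_{t+1}-\Phi_t=\log\int e^{\gamma\psi(\langle x_t,h_t-u\rangle)}\pi_t(du)-\gamma\int\psi(\langle x_t,h_t-u\rangle)\,\rho(du).
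\]
Given $\mathcal G_t$, the integrands are bounded. Lemma \ref{lem:mass}, Fubini's theorem and \eqref{eq:two} give
\[
\E[\Phi_{t+1}\mid\mathcal G_t]\le\Phi_t-\frac{\gamma}{512}\qquad\text{on }\{t<\tau\}.
\]
By induction, $\E[\Phi_{t\wedge\tau}]+\frac{\gamma}{512}\E[t\wedge\tau]\le d\ell$ for all $t\le T$. Hence $\P[\tau=T]\le512\,d\ell/(\gamma T)$, which is at most $1/4$ for $C_0\ge2048/\gamma$.

\paragraph{The update (GN).} Draw $U$ from $\rho$, independently of the run. Set $Q_t=\|h_t-U\|^2_{A_t^{-1}}$, $z_t=\langle x_t,h_t-U\rangle$ and $r_t=\|x_t\|_{A_t}^2\le1$. Then $Q_0\le1$, $|z_t|\le\sqrt{Q_t}$, and
\[
Q_{t+1}=Q_t-2\eta z_t+\eta^2r_t+\frac{\eta}{32}(z_t-\eta r_t)^2\le Q_t-2\eta z_t+\frac{\eta}{16}z_t^2+2\eta^2 .
\]
If $Q_t\le64$, then $z_t^2\le8|z_t|$, and therefore
\[
Q_{t+1}\le Q_t-2\eta\,\psi(z_t)+\frac2T .
\]
Let $\tau'$ be the minimum of $\tau$ and of the first time at which $Q_t>64$. By \eqref{eq:two}, $\E[Q_{\tau'}]\le3$. On $\{\tau=T,\ Q_T>64\}$ one has $Q_{\tau'}>64$, so this event has probability at most $3/64$.

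Let $J$ be the number of steps $t<T$ with $r_t=1$. The indicators of the events $\{r_t=1\}\cup\{t\ge\tau\}$ have conditional means at least $1/4$ by \eqref{eq:two}. The Azuma--Hoeffding inequality thus gives $\P[\tau=T,\ J<T/8]\le e^{-T/32}$.

Finally, $\det A_{t+1}^{-1}=(1+\eta r_t/32)\det A_t^{-1}$ and $\log(1+\eta/32)\ge\eta/64$. On $\{J\ge T/8\}$, the ellipsoid $\{u:\|h_T-u\|^2_{A_T^{-1}}\le64\}$ has therefore volume at most $8^de^{-\sqrt T/1024}\vol(\K)$. Since $U$ is independent of the run, \textbf{(H1)} gives
\[
\P[J\ge T/8,\ Q_T\le64]\le8^d\,e^{d\ell}\,e^{-\sqrt T/1024}.
\]
The three bounds sum to at most $1/4$ when $T\ge C_0(d\ell)^2$ and $C_0$ is large enough.

\paragraph{The selection.} By Lemma \ref{lem:median}, (b) occurs during a run with probability at most $2Te^{-k/8}\le1/10$. The event (c) occurs with probability at most $1/10$. A run thus visits $\Lambda_1$ with probability at least $1-\frac14-\frac15>\frac12$. The list contains a point of $\Lambda_1$ except with probability $2^{-k}$.

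Call a duel \emph{wrong} if a point outside $\Lambda_{i+1}$ beats a point of $\Lambda_i$ for some $i\in\{1,2\}$. By \textbf{(H3)}, the oddness of $\varphi$ and Hoeffding's inequality, each duel is wrong with conditional probability at most $e^{-k/8}$. There are at most $k^2T$ duels.

The law of the outcome of a duel does not depend on which entry is the pivot. A round applied to a list of size $j\ge1$ therefore leaves on average $\binom j2/j\le j/2$ entries. The list is nonempty after $k$ rounds with probability at most $kT2^{-k}$.

Suppose that the list initially contains some $u\in\Lambda_1$, that no duel is wrong, and that the list becomes empty. Let $p$ be the pivot of the round in which $u$ is removed. Either $p$ is $u$ or it beats $u$, and in both cases $p\in\Lambda_2$. The output is $p$ or an entry that beat $p$, so it belongs to $\Lambda_3$. The probability of failure is at most
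\[
2^{-k}+k^2Te^{-k/8}+kT2^{-k}\le3k^2Te^{-k/8}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{theo:risk}}

We apply Theorem \ref{theo:main} with $\Lambda_0=\K_\ell$ and $\Lambda_i=\{V\le(i+1)\Delta/4\}$ for $i=1,2,3$. Let $i\in\{0,1,2\}$, $u\in\Lambda_i$ and $h\notin\Lambda_{i+1}$. The function $V$ is convex and finite, hence continuous. The segment from $u$ to $h$ therefore contains a point $h'$ with $V(h')=(i+2)\Delta/4$. Write $h-u=r(h'-u)$ with $r\ge1$. By convexity of the losses,
\[
Z_m(h,u)\ge rZ_m(h',u).
\]
The variable $Z_m(h',u)=Z_m(h',\theta)-Z_m(u,\theta)$ has mean $b\ge\Delta/4$. Applying \eqref{eq:fixed} to $h'$ and to $u$ gives $\E|Z_m(h',u)-b|\le\Delta/32$. With $a=rb$,
\[
\P[Z_m(h,u)\le0]\le\E\big[(1-Z_m(h,u)/a)_+\big]\le\E\big[(1-Z_m(h',u)/b)_+\big]\le\frac18 .
\]
This proves \textbf{(H2)} and \textbf{(H3)}. \qed

\subsection{Proof of Theorem \ref{theo:lower}}

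We use nested piecewise linear functions, as in \citet{NY83}, and make them visible on a fraction of order $1/m$ of the observations.

For $\omega\in\{-1,1\}^q$, set $c_0=b_0=0$ and, for $1\le j\le q$,
\[
c_j=c_{j-1}+\omega_j8^{-j},\qquad b_j=b_{j-1}+2^{2-j}8^{-j}.
\]
For $0\le j\le q$, let $f^\omega_j(y)=b_j+2^{-j}|y-c_j|$. We use three facts.
\begin{itemize}
\item[(i)] Distinct prefixes $(\omega_1,\dots,\omega_j)$ give values of $c_j$ at distance at least $\frac{12}{7}8^{-j}$.
\item[(ii)] If $f^\omega_j(y)>f^\omega_{j-1}(y)$, then $|y-c_{j-1}|<5\cdot8^{-j}$. This follows from $|y-c_j|\le|y-c_{j-1}|+8^{-j}$.
\item[(iii)] One has $f^\omega_j(c_q)\ge f^\omega_{j-1}(c_q)$, because $|c_q-c_{j-1}|\le\frac87 8^{-j}$. Hence $\max_jf^\omega_j$ attains its minimum $b_q$ at $c_q$.
\end{itemize}
For a sign array $\boldsymbol\omega=(\omega^1,\dots,\omega^d)\in\{-1,1\}^{dq}$, let
\[
F(h)=\max_{1\le i\le d,\ 0\le j\le q}f^{\omega^i}_j(h_i),\qquad g(X,h)=XF(h),
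\]
where $X$ is a Bernoulli variable with parameter $p=4096/m$. As a subgradient of $F$ at $h$, we take $2^{-j}\operatorname{sign}(h_i-c^i_j)e_i$, where $(i,j)$ is the first maximizing pair in lexicographic order. Let $\Delta=p\,16^{-q}/4$.

By (iii), the minimizer is $\theta=(c_q^i)_{i\le d}$, which lies in $\K$. Since $F$ is $1$-Lipschitz, $V\le2p\sqrt d\,e^{-\ell}\le\Delta/4$ on $\K_\ell$. The mean $\bar X$ of a batch satisfies $\E|\bar X-p|\le\sqrt{p/m}=p/64$, which gives \eqref{eq:fixed}. If $V(h)\le\Delta$, then $|h_i-c_q^i|\le8^{-q}/4$ for all $i$. By (i), a given point is thus $\Delta$-optimal for at most one array $\boldsymbol\omega$.

Consider a query to $F$ at $h$, and let $(i,j)$ be the first maximizing pair. If $j=0$, the answer is determined by $h$ and $i$. If $j\ge1$, then $f_j^{\omega^i}(h_i)>f_{j-1}^{\omega^i}(h_i)$, and (i) and (ii) show that $h_i$ and $j$ determine $c^i_{j-1}$. The answer is then determined by $h$ and $(i,j,\omega^i_j)$. A given query has therefore at most $2d(q+1)$ possible answers.

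By Markov's inequality, at most $4np$ of the variables $X_1,\dots,X_n$ are nonzero, with probability at least $3/4$. Fix such a realization and the internal randomness of the algorithm. As $\boldsymbol\omega$ varies, the output takes at most $(2d(q+1))^{8np}$ values. Averaging the probability of success over $\boldsymbol\omega$ gives
\[
\frac12\le\frac14+\big(2d(q+1)\big)^{8np}\,2^{-dq}.
\]
Hence $8np\log_2(2d(q+1))\ge dq-2\ge dq/2$, which is the claim. \qed

\subsection{Proofs of Theorem \ref{theo:eff} and Corollary \ref{cor:asymp}}

We use the coordinates $H^{1/2}(h-\theta)$, so that $\theta=0$, $H=I$, and $M$ is replaced by $MH^{-1/2}$. Let $B=K+\sigma L$ and $n'=\lceil(1-\varepsilon)n\rceil$. Note that $dm\le\varepsilon n/2$, so the three blocks fit in the sample and $d/n\le1/m$.

Since $d\le n\le e^\lambda$, \eqref{eq:m} gives $m\ge c\varepsilon n/(d\lambda^4)$ for \textbf{(LC)} and $m\ge c\varepsilon n/(d^2\lambda^5)$ for \textbf{(GN)}. In both cases, the assumption on $n$ implies
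\begin{equation}\label{eq:mlarge}
m\ge2^{22}B^2\lambda\qquad\text{and}\qquad\frac Bm\le\frac{C}{\sqrt{C_1}}\,\varepsilon\sqrt{\frac dn},
\end{equation}
provided that $C_1$ is large enough.

\paragraph{The first block.} Let $\xi=\nabla g(X,0)$. For $h\in\mathcal U$,
\[
g(X,h)-g(X,0)=\langle\xi,h\rangle+\int_0^1(1-r)\,h^T\nabla^2g(X,rh)h\,dr .
\]
By \textbf{(A3)}, $\|h\|^2/4\le V(h)\le\|h\|^2$ on $\mathcal U$. By \textbf{(A2)} and \textbf{(A4)}, the $L^2$ norm of the left-hand side is at most $\sigma\|h\|+K\|h\|^2/2$.

Let $\Delta=2^{16}\sigma^2/m$. By \eqref{eq:mlarge}, the centered ball of radius $2\sqrt\Delta$ lies in $\K$ and in the interior of $\mathcal U$. Since $V$ is nondecreasing along rays from the origin, this ball contains $\{V\le\Delta\}$. For $V(h)\le\Delta$ we thus have
\[
\E|Z_m(h,0)-V(h)|\le\frac{2\sigma\sqrt\Delta+2K\Delta}{\sqrt m}=\left(\frac1{128}+\frac{2K}{\sqrt m}\right)\Delta\le\frac{\Delta}{64}.
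\]
The points of $\K_{2\lambda}$ have norm at most $\sigma e^{-\lambda}\le\sigma/n$, so $V\le\Delta/4$ on that set. By Theorem \ref{theo:risk}, the event $E_1=\{\|\widetilde\theta\|^2\le4\Delta\}$ has probability at least $1-e^{-5\lambda}$. In the next two paragraphs we condition on a value of $\widetilde\theta$ in $E_1$.

\paragraph{The second block.} By \textbf{(A3)}, $I/2\preceq\E[\widehat H]\preceq3I/2$. The mean $\bar Y$ of $N$ independent copies of a variable $Y\ge0$ satisfies $\P[\bar Y\le\E Y-r]\le\exp(-Nr^2/(2\E Y^2))$, by Chernoff's method and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$. For a unit vector $v$, \textbf{(A2)} and \eqref{eq:mlarge} therefore give
\[
\P\big[v^T\widehat Hv\le1/4\big]\le e^{-dm/(32K^2)}\le e^{-16d\lambda}.
\]
By Markov's inequality applied to the trace, $\|\widehat H\|\le2de^{5\lambda}$ except with probability $e^{-5\lambda}$. Take a net of the unit sphere with mesh $e^{-5\lambda}/(32d)$ and with at most $(96de^{5\lambda})^d\le e^{11d\lambda}$ points. Under the bound on $\|\widehat H\|$, replacing a unit vector by the nearest point of the net changes $v^T\widehat Hv$ by at most $1/8$. Hence $E_2=\{\widehat H\succeq I/8\}$ has conditional probability at least $1-2e^{-5\lambda}$.

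\paragraph{The Newton step.} Let $\theta^N=\widetilde\theta-\widehat H^{-1}\bar g$, and let $\bar\xi$ be the average of $\nabla g(\cdot,0)$ over the third block. On $E_2$,
\begin{equation}\label{eq:newton}
\theta^N+\bar\xi=\widehat H^{-1}\Big[(\widehat H-I)(\widetilde\theta+\bar\xi)+\big(\widetilde\theta-(\bar g-\bar\xi)\big)\Big].
\end{equation}
A positive semidefinite matrix $D$ satisfies $(e_j^TDv)^2\le(e_j^TDe_j)(v^TDv)$. With \textbf{(A2)} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:hv}
\E\|\nabla^2g(X,h)v\|^2\le dK^2\|v\|^2,\qquad h\in\mathcal U .
\end{equation}
Separating bias and variance, we obtain for every fixed $v$
\[
\E\|(\widehat H-I)v\|^2\le\left(L^2\|\widetilde\theta\|^2+\frac{K^2}{m}\right)\|v\|^2\le\frac{CB^2}{m}\|v\|^2 .
\]
The vector $\bar\xi$ is independent of $\widehat H$, and $\E\|\widetilde\theta+\bar\xi\|^2\le4\Delta+\sigma^2d/n'\le C\sigma^2/m$. The first term in the bracket of \eqref{eq:newton} has thus a second moment at most $CB^2\sigma^2/m^2$.

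Next, $\bar g-\bar\xi$ is an average of $n'$ independent copies of $\int_0^1\nabla^2g(X,r\widetilde\theta)\widetilde\theta\,dr$. By \textbf{(A3)} and \eqref{eq:hv},
\[
\E\|\widetilde\theta-(\bar g-\bar\xi)\|^2\le L^2\|\widetilde\theta\|^4+\frac{dK^2\|\widetilde\theta\|^2}{n'}\le\frac{CB^2\sigma^2}{m^2}.
\]

\paragraph{Conclusion.} We now remove the conditioning. The event $E=E_1\cap E_2$ satisfies $\P[E^c]\le3e^{-5\lambda}$, and $\|\widehat H^{-1}\|\le8$ on $E$. Therefore
\[
\E\big[\|\theta^N+\bar\xi\|^2\one_E\big]\le\frac{CB^2\sigma^2}{m^2}.
\]
By \eqref{eq:mlarge}, it follows that $\E[\|\theta^N\|^2\one_E]\le C\sigma^2d/n$. Since $\K$ contains the centered ball of radius $\sigma$, the event $E'=E\cap\{\theta^N\notin\K\}$ has probability at most $Cd/n\le C/m$.

We have $\theta_n=\theta^N$ on $E\setminus E'$ and $\theta_n=\widetilde\theta$ on $E'$, and $\theta_n$ always belongs to $\K$. Hence
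\[
\|M\theta_n\|\le\|M\bar\xi\|+\|M\|\left(\|\theta^N+\bar\xi\|\one_E+2\sqrt\Delta\,\one_{E'}+\sigma e^\lambda\one_{E^c}\right).
\]
As $e^{-\lambda}\le1/m$, the $L^2$ norm of the bracket is at most $CB\sigma/m$. By \eqref{eq:mlarge}, this is at most $\varepsilon\sigma\sqrt{d/n}$ for $C_1$ large enough. Since $\E\|M\bar\xi\|^2=\Tr(M\Sigma M^T)/n'$, the theorem follows on returning to the original coordinates.

With the parameters of Corollary \ref{cor:asymp}, \eqref{eq:ball} and the condition on the sample size hold for all large $n$. The corollary is the case $M=I$. \qed

\subsection{Proof of Theorem \ref{theo:hell}}

We apply Theorem \ref{theo:main} with $\Lambda_0=\K_\ell$ and
\[
\Lambda_i=\big\{h:\mathsf d(h,\theta)\le11^{i-1}\sqrt{6/m}\big\},\qquad i=1,2,3 .
\]
These sets are nested because $\mathsf d(h,\theta)^2\le V(h)$, and $\mathsf d(h,\theta)^2\le10^5/m$ on $\Lambda_3$.

\paragraph{Verifying (H2).} Let $u\in\Lambda_0$ and $h\notin\Lambda_1$, and write $S_h=mZ_m(h,\theta)$. Then
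\[
\E\big[e^{-S_h/2}\big]=\big(1-\mathsf d(h,\theta)^2/2\big)^m\le e^{-3}.
\]
The negative part of $S_u$ is at most $(e^{-S_u}-1)_+$. The expectation of the latter is the total variation distance between $p_u^{\otimes m}$ and $p_\theta^{\otimes m}$. Pinsker's inequality gives
\[
\E[(S_u)_+]\le mV(u)+\sqrt{mV(u)/2}\le0.12 .
\]
With $a=2/m$ and the inequality $(1-y)_+\le e^{-y}$,
\[
\E\big[(1-Z_m(h,u)/a)_+\big]\le\E\big[e^{-S_h/2}\big]+\tfrac12\E[(S_u)_+]\le e^{-3}+0.06<\tfrac18 .
\]

\paragraph{Verifying (H3).} The duels are robust tests of the kind studied by \citet{BB18} and \citet{Sur21}, and we include the short computation. Let $u\in\Lambda_i$ and $h\notin\Lambda_{i+1}$, with $i\in\{1,2\}$. Set
\[
f=\varphi\left(\log\frac{p_u}{p_h}\right)=\frac{p_u-p_h}{p_u+p_h},\qquad
\chi=\int\frac{(p_u-p_h)^2}{p_u+p_h}\,d\nu,\qquad r=\mathsf d(u,\theta).
\]
Then $|f|\le1$, $\int fp_u\,d\nu=\chi/2$, $\int f^2p_u\,d\nu\le\chi$ and $\chi\ge\mathsf d(u,h)^2$. By the triangle inequality, $\sqrt\chi\ge10r$ and $m\chi\ge600$. Write
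\[
p_\theta-p_u=(\sqrt{p_\theta}-\sqrt{p_u})^2+2\sqrt{p_u}(\sqrt{p_\theta}-\sqrt{p_u}).
\]
The Cauchy--Schwarz and Minkowski inequalities yield
\[
\E[f(X)]\ge\frac\chi2-r^2-2r\sqrt\chi\ge\frac\chi4,\qquad \E[f(X)^2]\le(\sqrt\chi+r)^2\le2\chi .
\]
By Chebyshev's inequality, $\P[Z_m^\varphi(h,u)\le0]\le32/(m\chi)\le1/4$. Theorem \ref{theo:main} and \eqref{eq:m} conclude the proof. \qed

\appendix

\section{Proofs of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:median}}

Let $y_0=\inf\{y:\P[N\le y]\ge1/4\}$. Then $\P[N<y_0]\le1/4$, and $\P[N\le s]\ge1/4$ for every $s\ge y_0$. The median is smaller than $y_0$ only if more than half of the $k$ copies are. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. The same argument applied to $-N$ gives the other condition. \qed

\subsection{Proof of Lemma \ref{lem:mass}}

We use two facts about a real variable $\zeta$ with a log-concave density \citep[Lemmas 5.5 and 5.17]{LV07}. Its density is bounded by $\Var(\zeta)^{-1/2}$, and
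\[
\P\big[|\zeta|>r(\E\zeta^2)^{1/2}\big]\le e^{1-r}\qquad\text{for all }r\ge1 .
\]

We may assume that $x\ne0$. Let $U$ have law $\pi_t$ and let $\zeta=\langle x,h_t-U\rangle$. This variable has a log-concave density by Pr\'ekopa's theorem. By \eqref{eq:tol}, its standard deviation $v=\|x\|_{\Gamma_t}$ satisfies $\|x\|_{A_t}/2\le v\le1$, and $|\E\zeta|\le v/32$. The bound on the density gives $\P[|\zeta|>y]\ge1-2y/v$, and so $\E|\zeta|\ge v/4$. Consequently,
\[
\E[\psi(\zeta)]\le\frac v{32}-\frac v{16}=-\frac v{32}.
\]
Let $Y=\gamma\psi(\zeta)$. By the tail bound, $|Y|$ is stochastically dominated by $b(1+\mathcal E)$, where $\mathcal E$ is a standard exponential variable and $b=1.26\,\gamma v\le0.0042$. Hence
\[
\frac12\E\big[Y^2e^{|Y|}\big]\le\frac{5b^2e^b}{2(1-b)^3}\le4.2\,\gamma^2v^2\le\frac{\gamma v}{64}.
\]
Since $e^y\le1+y+\frac12y^2e^{|y|}$, we conclude that
\[
\E[e^Y]\le1-\frac{\gamma v}{64}\le1-\frac{\gamma}{128}\|x\|_{A_t}. \tag*{\qedsymbol}
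\]

\section{Counter-example for estimators without a prior scale}\label{app:counter}

The counter-examples of \citet{GBT23} concern one algorithm and non convex losses. The following one concerns least squares and every estimator that ignores the unit in which the covariate is measured. It shows that an input such as $\K$ cannot be dispensed with in Theorem \ref{theo:eff}.

Let $d=1$ and let $X$ have density $f(x)=1/(x\log^2(e/x))$ on $(0,1]$. Let $Y=\theta X+\epsilon$, where $\epsilon$ is standard Gaussian and independent of $X$. This model satisfies the moment assumptions of Theorem \ref{theo:lm}.

\begin{prop}
Let $n\ge1$ and let $\widehat\theta:(0,\infty)^n\times\R^n\to\R$ be measurable, with $\widehat\theta(sx,y)=\widehat\theta(x,y)/s$ for all $s>0$. Then either $\widehat\theta=0$ almost surely, or $\E|\widehat\theta|^r=\infty$ for every $r>0$.
\end{prop}

\begin{proof}
Suppose that $\widehat\theta$ is not almost surely zero. There are $b>1$ and a set $D\subset[1/b,1]^n\times[-b,b]^n$ of positive Lebesgue measure on which $|\widehat\theta|\ge1/b$. For $s\in(0,1]$, let $D_s=\{(sx,y):(x,y)\in D\}$. On this set, $|\widehat\theta|\ge1/(bs)$.

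For $x\in[1/b,1]$ we have $sf(sx)\ge\log^{-2}(eb/s)$, and the Gaussian density is bounded below on $[-b-|\theta|,b+|\theta|]$. A change of variables gives $\P[D_s]\ge a\log^{-2n}(eb/s)$, where $a>0$ does not depend on $s$. Thus $\E|\widehat\theta|^r\ge a(bs)^{-r}\log^{-2n}(eb/s)$, which tends to infinity as $s\to0$.
\end{proof}

\end{document}
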